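# Overfitting of two-parameter group convolutional neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petersen and Sepliarskaia showed that group convolutional neural networks with a fixed kernel and two trainable biases can have arbitrarily large VC dimension. We prove a stronger failure, which persists on one fixed distribution at all sample sizes. On a compact connected Lie group, take any nonzero kernel that is not smooth or that vanishes on an open set. Then there is an input distribution whose samples are almost surely shattered. There is also a noise-free problem on which the best network is almost always right, while every empirical risk minimizer is essentially no better than a coin. For non-negative kernels vanishing on an open set, every minimizer can be almost always wrong. We also show where this stops: a Denjoy–Carleman class contains a kernel with this behavior if and only if it is not quasianalytic.

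**Keywords:** Group convolutional neural networks, overfitting, empirical risk minimization, Glivenko–Cantelli classes, quasianalytic functions

**Mathematics Subject Classification:** 68T07, 68Q32, 26E10

## 1 Introduction

Group convolutional neural networks (G-CNNs) build a symmetry of the data into the architecture [7]. One expects an invariant model to need fewer samples, and this has been confirmed in several settings [5, 9].

Petersen and Sepliarskaia [16] found a limit to this expectation. Their model consists of one convolution with a fixed kernel, a ReLU, and average pooling, so that only two biases are trained. For every infinite compact group and every $n$, they constructed a kernel for which the VC dimension is at least $n$. Later work bounds the VC dimension of deep G-CNNs on discretized groups [18], and the size of invariant networks that interpolate a given data set [8].

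A large VC dimension says that for each sample size some distribution is hard. Even an infinite VC dimension leaves open that training succeeds on each fixed problem once enough data have been collected. *We show that this fails for all non-smooth kernels and all local filters, and we locate the smoothness at which it becomes true.*

On a compact connected Lie group, our results are the following.

- If a nonzero kernel is not smooth or vanishes on an open set, then there is one input distribution whose samples of every size are almost surely shattered. No algorithm has finite sample complexity for this distribution. Moreover, on a fixed problem with optimal error at most $\eta$, *every* empirical risk minimizer eventually has error at least $(1-\eta)/2$ (Theorem 3.3).
- For non-negative kernels vanishing on an open set, this error rises to $(1-\eta)^3$ (Theorem 3.4). Kernels with this behavior exist on every infinite group allowed in [16] (Corollary 3.5).
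- For quasianalytic kernels, training and test errors converge uniformly to each other for every distribution (Theorem 3.1).

For example, on the circle, the kernel with Fourier coefficients $\exp(-|n|/\log^b(e+|n|))$ generalizes on every distribution if $b\le1$, and it overfits if $b>1$. The VC dimension is infinite in both cases (Corollary 3.7). The heat kernel generalizes, but setting it to zero on an arbitrarily small open set permits errors close to one.

We know of no earlier result of this kind for G-CNNs. The closest is Pestov's observation [15] that Sontag's network [19], whose activation function is designed to oscillate, violates uniform convergence on fixed distributions. Fixed ReLU architectures on finite-dimensional inputs cannot do so, and neither can other o-minimal architectures [13]. For ReLU networks that grow with the sample, some minimizers are consistent and others are not [14].

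Our upper bound uses van Handel's characterization of uniform convergence [10] and the desingularization theorem of Bierstone and Milman [4]. It adapts the method of complex powers of Atiyah [1] and Bernstein–Gelfand [3]. The lower bounds use a gliding-hump construction near the maximum of a feature map. Like the VC dimension, they concern classification without a margin.

Section 2 fixes the model and recalls these tools. Section 3.1 contains the upper bound, and Section 3.2 contains the lower bounds and their consequences.

## 2 Group convolutional neural networks

### 2.1 Preliminaries

Throughout, $G$ is an infinite compact Hausdorff group that is first-countable, and hence metrizable. Its Haar probability measure is $\mu$. *Lie group* always means a compact connected Lie group of positive dimension. The letter $C$ denotes constants that may change from line to line.

Inputs and kernels belong to the space $\mathcal B$ of bounded measurable real functions on $G$, modulo null sets. It is a countable union of closed subsets of $L^1(G)$, and thus a standard Borel space. The *feature map* of an input $f$ for a kernel $\mathcal K$ is the continuous function
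$$(f*\mathcal K)(g)=\int_G f(gh^{-1})\mathcal K(h)\,d\mu(h)=\int_G f(h)\mathcal K(h^{-1}g)\,d\mu(h).$$
The feature map of $f(g\,\cdot)$ is $(f*\mathcal K)(g\,\cdot)$.

**Definition 2.1 (Local kernel).** A kernel is *local* if some continuous input has a feature map whose support is not open. It is *positively local* if this feature map can be chosen non-negative.

On a connected group, every nonzero kernel that vanishes on a nonempty open set is local. Indeed, for a sufficiently narrow bump function $f\ge0$, the support of $f*\mathcal K$ is neither empty nor all of $G$. If also $\mathcal K\ge0$, then the kernel is positively local.

**Definition 2.2 (Denjoy–Carleman class).** Let $M_0=1\le M_1$, let $(M_n/n!)_{n\ge0}$ be logarithmically convex, and let $M_{n+1}\le C^{n+1}M_n$. A smooth function $u$ belongs to $C^M$ if, on each compact subset of each chart,
$$|\partial^\alpha u|\le C^{|\alpha|+1}M_{|\alpha|}\quad\text{for all }\alpha.$$
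The class is *quasianalytic* if $\sum_n M_n/M_{n+1}=\infty$.

These classes contain the analytic functions. They are closed under products, composition, local inversion of maps, and division by a coordinate [4, Section 4]. The Denjoy–Carleman theorem [11, Theorem 1.3.8] states that, in a quasianalytic class, a function on a connected domain is determined by its Taylor series at one point. Every other class contains nonzero functions of arbitrarily small support.

**Theorem 2.3 ([4, Theorem 5.9]).** *Let $G$ be a Lie group, let $C^M$ be quasianalytic, and let $0\ne u\in C^M(G)$. There are a compact $C^M$ manifold $Y$ and a finite composite of blowings-up $\Pi\colon Y\to G$ such that, in suitable coordinates around each point, $(u\circ\Pi)\det d\Pi$ is a monomial times a nowhere vanishing $C^M$ function.*

The map $\Pi$ is a diffeomorphism outside null sets. Each of the factors $u\circ\Pi$ and $\det d\Pi$ has the same local form as their product. Indeed, if a product vanishes on a coordinate hyperplane, then by quasianalyticity so does one factor, and we can divide it by that coordinate.

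### 2.2 The G-CNN model

**Definition 2.4 (G-CNNs with fixed kernel [16]).** For an input $f$ and $t,c_1,c_2\in\mathbb R$, set
$$\nu_f(t)=\int_G\mathrm{ReLU}\big((f*\mathcal K)(g)-t\big)\,d\mu(g),\qquad H_{c_1,c_2}(f)=\operatorname{sign}\big(\nu_f(-c_1)+c_2\big),$$
where $\operatorname{sign}(0)=-1$. We write $\mathcal H(\mathcal K)=\{H_{c_1,c_2}:c_1,c_2\in\mathbb R\}$.

The quantity $\nu_f(t)$ is convex in $f$. It is $1$-Lipschitz in $f*\mathcal K$ for the supremum norm.

For a distribution $\mathcal D$ on $\mathcal B\times\{-1,1\}$, the *risk* of a classifier is $\mathcal R(H)=\mathcal D\{(f,y):H(f)\ne y\}$. The *empirical risk* $\widehat{\mathcal R}_m(H)$ is its error frequency on the first $m$ terms of an i.i.d. sequence with law $\mathcal D$. An *empirical risk minimizer* is any minimizer of $\widehat{\mathcal R}_m$ over $\mathcal H(\mathcal K)$. We say that $\mathcal K$ *generalizes* if, for every $\mathcal D$,
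$$\sup_{H\in\mathcal H(\mathcal K)}|\widehat{\mathcal R}_m(H)-\mathcal R(H)|\longrightarrow0\quad\text{almost surely}.\tag{1}$$
In that case the risks of all empirical risk minimizers converge to $\inf_{\mathcal H(\mathcal K)}\mathcal R$.

**Theorem 2.5 ([10, Theorem 1.3]).** *Let $\mathcal H$ be a family of measurable $\{-1,1\}$-valued functions on a standard Borel space, with a countable pointwise dense subfamily. Assume that there is no sequence $(H_j)$ in $\mathcal H$ for which $f\mapsto(H_j(f))_j$ maps onto $\{-1,1\}^{\mathbb N}$. Then, for every probability measure and every $\varepsilon>0$, the family is covered by finitely many brackets $\{H:L\le H\le U\}$, with $L,U$ measurable and $\mathbb E(U-L)\le\varepsilon$.*

## 3 Generalization of a G-CNN associated with an infinite group

### 3.1 Upper bound on the generalization error

**Theorem 3.1 (Upper bound).** *Let $G$ be a Lie group and let $\mathcal K$ belong to a quasianalytic class $C^M(G)$. Then $\mathcal K$ generalizes. Moreover, the expectation of the supremum in (1) tends to zero uniformly over all $\mathcal D$ with a given input marginal.*

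*Proof.* If rational biases increase to $c_1,c_2$, then the corresponding networks converge pointwise to $H_{c_1,c_2}$. Hence $\mathcal H(\mathcal K)$ has a countable pointwise dense subfamily.

Suppose that networks $H_j=H_{-t_j,c_j}$ realize all infinite sign patterns. After passing to a subsequence, $(t_j)$ is constant or strictly monotone. Choose inputs with $H_j(f)=(-1)^j=-H_j(f')$. Then $D=\nu_f-\nu_{f'}$ satisfies
$$(-1)^jD(t_j)>0\quad\text{for all }j.\tag{2}$$
The function $D$ is constant near $+\infty$ and near $-\infty$. Therefore $(t_j)$ converges strictly monotonically to some $t_0\in\mathbb R$.

Differentiation under the integral shows that $u=f*\mathcal K$ and $v=f'*\mathcal K$ belong to $C^M(G)$. In the sense of distributions, $D''=u_*\mu-v_*\mu$. Apply Lemma 3.2 below to $(u,v)$ and to $(-u,-v)$. On a short interval on either side of $t_0$, the function $D$ is then affine, strictly convex, or strictly concave. This contradicts (2).

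Theorem 2.5 now gives finitely many $\varepsilon$-brackets, say $N$, which depend only on the input marginal. They yield $N$ brackets of size at most $\varepsilon$ for the losses $(1-yH(f))/2$, and we may take their endpoints in $[0,1]$. The supremum in (1) is at most $\varepsilon$ plus the largest sampling error of these $2N$ endpoints. That error tends to zero almost surely and has expectation at most $2N/\sqrt m$. ∎

**Lemma 3.2.** *Let $G$ be a Lie group, let $C^M$ be quasianalytic, let $u,v\in C^M(G)$, and let $t_0\in\mathbb R$. On some interval $(t_0,t_0+\delta)$, the signed measure $u_*\mu-v_*\mu$ has a smooth density $p$ that vanishes either everywhere or nowhere.*

*Proof.* Assume $t_0=0$ and put $d=\dim G$. If $u$ or $v$ is identically zero, it contributes nothing on $(0,\infty)$ and we omit it.

**Step 1: Reduction to monomials.** Apply Theorem 2.3 to $u$ and to $v$, and let $Y$ be the disjoint union of the resulting manifolds. Pulling back $(u,\mu)$ and $(v,-\mu)$ gives a function $F$ and a signed measure $\rho$ on $Y$. We have to study $F_*\rho$.

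Every zero of $F$ is the center of a $C^M$ chart, with range in $(-1,1)^d$, in which
$$F=\pm x^a,\quad a\ne0,\qquad \rho=|x^b|\phi(x)\,dx,\quad\phi\in C^M.$$
Here the nowhere vanishing factor of $F$ has been absorbed into a coordinate $x_i$ with $a_i>0$.

**Step 2: Cutoff functions.** Call a sequence $(\psi_n)_{n\ge1}$ of smooth functions *controlled* if, on compact subsets of charts,
$$|\partial^\alpha\psi_n|\le C^nM_{|\alpha|}\quad\text{for }|\alpha|\le n,$$
with $C$ independent of $n$. Products of controlled sequences are controlled, by the Leibniz rule and $M_jM_k\le M_{j+k}$. The notion is also invariant under $C^M$ changes of coordinates. Indeed, the composition estimate in the proof of [4, Theorem 4.7] is linear in the bound on the outer function, and it uses no derivatives of higher order than the one being estimated.

For a compact subset of a chart, [11, Theorem 1.4.2] gives smooth functions $\chi_n$ that equal one on this set, are supported in a fixed compact subset of the chart, and satisfy $|\partial^\alpha\chi_n|\le(Cn)^{|\alpha|}$ for $|\alpha|\le n$. They are controlled because $n^j\le e^nj!\le e^nM_j$.

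Cover $F^{-1}(0)$ by the interiors of finitely many such compact sets, with cutoffs $\chi_{n,i}$. The controlled functions $\chi_{n,i}\prod_{j<i}(1-\chi_{n,j})$ sum to one on $\{|F|<\delta\}$, where $\delta\in(0,1)$ is independent of $n$. Multiply $\rho$ by their sum and split each chart into orthants.

On $(0,\infty)$, the image of the resulting measure under $F$ is a sum of a fixed number of terms. Each term is the image under $x^a$ of a measure $\psi_n(x)\,dx$ on $(0,1)^d$, where
$$\psi_n\in C_c^\infty((-1,1)^d),\qquad|\partial^\alpha\psi_n|\le C^nM_n\quad(|\alpha|\le n).\tag{3}$$
Since $x^a$ has no nonzero critical value, the sum has a smooth density $p_n$ on $(0,\infty)$. This density vanishes on $[1,\infty)$. Its restriction to $(0,\delta)$ is the required density $p$, for every $n$.

**Step 3: Mellin transform.** Let $Z_n(s)=\int_0^1t^sp_n(t)\,dt$. It is a sum of integrals $\int_{(0,1)^d}x^{as}\psi_n\,dx$. With $I=\{i:a_i>0\}$, integration by parts gives, for every $k$,
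$$\int x^{as}\psi_n\,dx=\frac{(-1)^{k|I|}}{\prod_{i\in I}\prod_{j=1}^k(a_is+j)}\int\prod_{i\in I}x_i^{a_is+k}\,\Big(\prod_{i\in I}\partial_i^k\Big)\psi_n\,dx.\tag{4}$$
Let $q$ be a common multiple of all nonzero exponents $a_i$ in all charts. By (4), $Z_n$ extends meromorphically to $\mathbb C$, has poles only at negative multiples of $1/q$, and decreases rapidly in vertical strips. Its poles do not depend on $n$, because $p_n-p_1$ is supported in $[\delta,1]$. Mellin inversion gives
$$tp(t)=\frac1{2\pi \mathrm i}\int_{\operatorname{Re}s=0}Z_n(s)t^{-s}\,ds,\qquad0<t<\delta.\tag{5}$$

Suppose there is a pole, and let $-\lambda$ be the rightmost one. Shifting the contour past it yields $tp(t)=t^\lambda(P(\log t)+o(1))$ as $t\downarrow0$, with a nonzero polynomial $P$. Hence $p$ has no zero near $0$, and we are done.

**Step 4: The case without poles.** Let $n$ be a multiple of $d!$. Use (4) with $k=n/|I|$ on the line
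$$s=-\gamma+\mathrm i\tau,\qquad\gamma=\frac{n/d+1/2}{q}.$$
Since $a_i\gamma\le k+1/2$, the integral on the right of (4) is at most $C^nM_n$ in modulus, by (3).

For $i\in I$, the number $a_i\gamma$ has distance at least $1/(2q)$ from $\mathbb Z$. Thus the $l$-th smallest of the numbers $|j-a_i\gamma|$, $1\le j\le k$, is at least $l/(4q)$. Consequently,
$$\prod_{j=1}^k|a_is+j|\ge\prod_{l=1}^k\frac{l+|\tau|}{8q}\ge\frac{k!}{(8qn)^k}(n+|\tau|)^k\ge\Big(\frac{n+|\tau|}{8edq}\Big)^k.$$
It follows that $|Z_n(s)|\le C^nM_n(n+|\tau|)^{-n}$ on this line.

Set $Q(y)=y^{dq}p(y^{dq})$ for $0<y<\delta^{1/(dq)}$, and move the contour in (5) to $\operatorname{Re}s=-\gamma$. As $dq\gamma=n+d/2$, we have
$$|\partial_y^l\,y^{-dqs}|\le C^n(n+|\tau|)^{n-2}\,y\qquad(l\le n-2).$$
Hence $|Q^{(l)}(y)|\le C^nM_n\,y$. Given $l$, we can choose $n$ between $l+2$ and $l+2+d!$. The condition $M_{j+1}\le C^{j+1}M_j$ then gives
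$$|Q^{(l)}(y)|\le C^{l+1}M_l\,y\quad\text{for all }l.$$
So $Q$, extended by zero to $y\le0$, belongs to $C^M$. By quasianalyticity, $Q=0$. ∎

### 3.2 Lower bound on the generalization error

We now state the main result. A learning algorithm is any measurable rule that turns a labeled sample into a classifier. Its output need not belong to $\mathcal H(\mathcal K)$.

**Theorem 3.3 (Lower bound).** *Assume that $\mathcal K$ is local, or that $G$ is a Lie group and $\mathcal K$ is not almost everywhere equal to a smooth function. Then there is a distribution $\mathcal D_0$ on a compact subset of $C(G)$ with the following properties.*

1. *For every $m$, a sample of $m$ independent inputs from $\mathcal D_0$ is almost surely shattered by $\mathcal H(\mathcal K)$.*
2. *For every learning algorithm, every $m$, and every $\varepsilon>0$, there is $H\in\mathcal H(\mathcal K)$ such that, with inputs from $\mathcal D_0$ labeled by $H$, the expected risk after $m$ samples exceeds $1/2-\varepsilon$.*

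*Moreover, for every $\eta\in(0,1)$ there is a distribution $\mathcal D$ with deterministic labels and the following property.*

3. *Some network has risk $\eta$. Almost surely, for all sufficiently large $m$, every empirical risk minimizer $H$ satisfies*
$$\widehat{\mathcal R}_m(H)=0\qquad\text{and}\qquad\mathcal R(H)\ge\frac{1-\eta}2.$$

*Proof.* Lemmas 3.9, 3.10, and 3.12 below provide continuous inputs $f_0,f_1,\dots$ with $\sum_j\|f_j\|_\infty<\infty$, and networks $H_1,H_2,\dots$, such that
$$H_j(f_0)=1,\qquad H_j(f_\sigma)=\sigma_j,\qquad\text{where }f_\sigma=f_0+\sum_{i\ge1}\sigma_if_i,\tag{6}$$
for all $j\ge1$ and $\sigma\in\{-1,1\}^{\mathbb N}$. Let $\mathcal D_0$ be the law of $f_\sigma$ for independent uniform signs.

For $m$ independent inputs, the label vectors produced by $H_1,H_2,\dots$ are independent and uniform on $\{-1,1\}^m$. Almost surely every vector occurs. This proves 1.

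For 2, we use the counting argument of [2]. Once the training inputs are fixed, the algorithm has at most $2^m$ possible outputs $h$. The functions $\sigma\mapsto\sigma_j$ are orthonormal, so Bessel's inequality gives $\max_h|\mathbb E_\sigma[h(f_\sigma)\sigma_j]|\to0$ as $j\to\infty$. By dominated convergence, the expected risk for the target $H_j$ tends to $1/2$.

For 3, let $\mathcal D$ produce $(f_0,1)$ with probability $\eta$, and $(f_\sigma,-1)$ with uniform $\sigma$ otherwise. The labels are deterministic, since $f_\sigma=f_0$ would imply $f_{-\sigma}=f_\sigma$, contrary to (6). A network with very negative $c_2$ outputs $-1$ on all these inputs and has risk $\eta$.

As in the proof of 1, almost surely each finite sample is fitted exactly by some $H_j$. Once $f_0$ has appeared in the sample, every empirical risk minimizer $H$ therefore satisfies $H(f_0)=1$. The set $\{H=-1\}$ is convex, and $f_0=(f_\sigma+f_{-\sigma})/2$. Hence $H$ misclassifies at least one of $f_\sigma$ and $f_{-\sigma}$, for every $\sigma$. This gives $\mathcal R(H)\ge(1-\eta)/2$. ∎

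Under a sign condition, the error can be as large as possible.

**Theorem 3.4 (Lower bound for positively local kernels).** *If $\mathcal K$ is positively local, then assertion 3 of Theorem 3.3 holds with $\mathcal R(H)\ge(1-\eta)^3$.*

*Proof.* Write $w_j=f_j*\mathcal K$ for $j\ge1$, $v_0=f_0*\mathcal K$, and $\ell_t(u)=\int_{\{v_0>t\}}u\,d\mu$. By Remark 3.11 below, we can arrange in addition to (6) that, for suitable levels $t_j$,
$$w_j\ge0,\qquad\ell_{t_j}(w_i)=0\quad(i<j),\qquad\ell_{t_j}(w_j)\ge\sum_{i>j}\|w_i\|_\infty.\tag{7}$$
Define $\mathcal D$ as before, but with $\mathbb P(\sigma_j=-1)=\eta$. Each finite sample is still almost surely fitted by some $H_j$. Thus, eventually, every minimizer $H=H_{-t,c}$ satisfies $H(f_0)=1$. Convexity of the ReLU gives
$$\nu_{f_\sigma}(t)-\nu_{f_0}(t)\ge\sum_{i\ge1}\sigma_i\ell_t(w_i),$$
so $H$ misclassifies $f_\sigma$ whenever this sum is non-negative.

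Each $\ell_t(w_i)$ is non-negative and non-increasing in $t$. If $t>t_j$ for all $j$, the sum is zero. Otherwise, let $j$ be the first index with $t\le t_j$. The terms with $i\le j-2$ vanish, and $\ell_t(w_j)$ is at least the sum of all later $\ell_t(w_i)$. Hence the sum is non-negative if $\sigma_j=1$ and, when $j>1$, also $\sigma_{j-1}=1$. This event has probability at least $(1-\eta)^2$, which yields the claim. ∎

We next draw three consequences.

**Corollary 3.5.** *Every infinite compact first-countable group has a kernel for which the conclusions of Theorems 3.3 and 3.4 hold.*

*Proof.* We construct a positively local kernel. If the identity component $G_0$ is nontrivial, let $f=\mathcal K$ be a narrow non-negative bump at the identity. The support of $f*\mathcal K$ meets $G_0$ without containing it, so it is not open.

Otherwise $G$ is profinite, and there are open normal subgroups $N_1\supsetneq N_2\supsetneq\cdots$ with trivial intersection. Let $\mathcal K=\sum_j2^{-j}\mathbf 1_{N_j}$. On functions on $G/N_j$, convolution with $\mathcal K$ is a positive combination of orthogonal projections, one of which is the identity. It is therefore invertible.

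So every locally constant function is the feature map of a continuous input. The same then holds for $\sum_j\varepsilon_j\mathbf 1_{N_{2j}\setminus N_{2j+1}}$ if the $\varepsilon_j>0$ decrease fast enough. The support of this function contains the identity, but no neighborhood of it. ∎

**Corollary 3.6.** *On a Lie group, all kernels in $C^M(G)$ generalize if and only if $C^M$ is quasianalytic. Every other class contains a kernel satisfying the conclusions of Theorems 3.3 and 3.4.*

*Proof.* Theorem 3.1 covers the quasianalytic case. Otherwise, the square of a nonzero $C^M$ function of small support is a positively local kernel. ∎

For the last corollary, equip the Lie group $G$ with a bi-invariant metric. For an irreducible unitary representation $\pi$, let $d_\pi$ be its dimension, $\chi_\pi$ its character, and $\lambda_\pi^2$ the eigenvalue of $-\Delta$ on $\chi_\pi$. By Weyl's law, $\sum_{\lambda_\pi\le\lambda}d_\pi^2$ grows polynomially in $\lambda$.

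**Corollary 3.7.** *For $a>0$ and $b\in\mathbb R$, let*
$$\mathcal K=\sum_\pi e^{-\omega(\lambda_\pi)}d_\pi\chi_\pi,\qquad\omega(\lambda)=\frac{\lambda^a}{\log^b(e+\lambda)}.$$
*If $\int_1^\infty\omega(\lambda)\lambda^{-2}\,d\lambda=\infty$, then $\mathcal K$ generalizes. Otherwise the conclusions of Theorem 3.3 hold. In both cases $\mathcal H(\mathcal K)$ has infinite VC dimension.*

*Proof.* If the integral diverges, then $\omega(\lambda)\ge\lambda/\log(e+\lambda)-C$. Use the charts $x\mapsto g\exp(x_1X_1)\cdots\exp(x_dX_d)$ for an orthonormal basis $(X_i)$ of the Lie algebra. As $\|d\pi(X_i)\|\le\lambda_\pi$, the derivatives of $\mathcal K$ of order $n$ are bounded by
$$\sum_\pi d_\pi^2\lambda_\pi^ne^{-\omega(\lambda_\pi)}\le C\sup_\lambda\lambda^ne^{-\omega(\lambda)/2}\le C^{n+1}\big(n\log(e+n)\big)^n.$$
Thus $\mathcal K\in C^M$ for the quasianalytic sequence $M_n=n!\prod_{j=1}^n\log(e+j)$, and Theorem 3.1 applies.

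If the integral converges, then $2\omega(\lambda)\le C+\lambda/\log^{b'}(e+\lambda)$ for some $b'>1$. For every $r>0$, Ingham's construction [12] gives an even probability density $\psi$ supported in $[-r,r]$ with $|\widehat\psi(\lambda)|\le C\exp(-\lambda/\log^{b'}(e+\lambda))$ for $\lambda\ge0$. The function $w=\sum_\pi\widehat\psi(\lambda_\pi)d_\pi\chi_\pi$ is the convolution kernel of $\int\psi(s)\cos(s\sqrt{-\Delta})\,ds$. It has integral one, and by finite propagation speed [6] it is supported in a ball of radius $r$. It is the feature map of the continuous input $\sum_\pi e^{\omega(\lambda_\pi)}\widehat\psi(\lambda_\pi)d_\pi\chi_\pi$. For small $r$, this shows that $\mathcal K$ is local.

Finally, Corollary 3.5 gives arbitrarily large finite shattered sets for some kernel. Decreasing $c_2$ slightly makes all the inequalities involved strict, so they survive small uniform perturbations of the feature maps. The feature maps of the present kernel include all trigonometric polynomials and are dense in $C(G)$. Hence its VC dimension is infinite. ∎

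Our results do not decide the case of smooth kernels that are neither local nor contained in a quasianalytic class. The rest of the paper establishes (6) and (7).

#### 3.2.1 Expressive spaces of perturbations

Given a continuous input $f_0$, write $v_0=f_0*\mathcal K$, $T=\max v_0$, and
$$\ell_t(u)=\int_{\{v_0>t\}}u\,d\mu,\qquad\|f\|_*=\|f\|_\infty+\inf\{A\ge0:|f*\mathcal K|\le A(T-v_0)\}.$$
For $u=f*\mathcal K$, a pointwise comparison of the integrands shows that
$$0\le\nu_{f_0+f}(t)-\nu_{f_0}(t)-\ell_t(u)\le\int_{\{|v_0-t|\le|u|\}}|u|\,d\mu.\tag{8}$$

The next definition asks that, at a suitable level, an arbitrarily small perturbation can override any finite number of earlier ones.

**Definition 3.8 (Expressive space).** A linear subspace $W\subset C(G)$ on which $\|\cdot\|_*$ is finite is *expressive at $f_0$* if the following holds. For every finite set $Z\subset\{z\in W:\|z\|_*\le1/4\}$ and every $\varepsilon\in(0,1/4]$, there are $f\in W$ with $\|f\|_*\le\varepsilon$ and $t\in\mathbb R$ such that
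$$\nu_{f_0+z-f}(t)<\nu_{f_0}(t)<\nu_{f_0+z+f}(t)\quad\text{for all }z\in Z.\tag{9}$$

**Lemma 3.9.** *If some space is expressive at $f_0$, then there are inputs and networks satisfying (6).*

*Proof.* At step $j$, apply the definition to $Z_j=\{\sum_{1\le i<j}\sigma_if_i:\sigma_i=\pm1\}$. This gives $f_j\in W$, $t_j\in\mathbb R$, and $\delta_j>0$ with
$$\|f_j\|_*\le2^{-j-2},\qquad\|f_j*\mathcal K\|_\infty\le2^{-j}\delta_i\quad(1\le i<j),$$
and
$$\pm\big(\nu_{f_0+z\pm f_j}(t_j)-\nu_{f_0}(t_j)\big)\ge3\delta_j\quad(z\in Z_j).\tag{10}$$
Then $\sum_{i>j}\|f_i*\mathcal K\|_\infty\le\delta_j$. Hence $\sigma_j(\nu_{f_\sigma}(t_j)-\nu_{f_0}(t_j))\ge2\delta_j$ for every $\sigma$. The network $H_j$ with $c_1=-t_j$ and $c_2=\delta_j-\nu_{f_0}(t_j)$ satisfies (6). ∎

#### 3.2.2 Construction for local kernels

For a local kernel, we slide the support of a feature map toward the maximum of $v_0$.

**Lemma 3.10.** *If $\mathcal K$ is local, then there is an expressive space at some $f_0\in C(G)$.*

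*Proof.* Let $w=h*\mathcal K$, with $h\in C(G)$, have a support $\Sigma$ that is not open. Write $h_g=h(g\,\cdot)$ and $w_g=w(g\,\cdot)$. Fix a countable dense set $\Gamma\subset G$.

**Step 1: Choice of $f_0$.** For $g\in\Gamma$ and $r\in\mathbb Q$, let $A_{g,r}$ be the closed set of all $f\in C(G)$ such that
$$\int_G\phi(f*\mathcal K)\,w_g\,d\mu=0$$
for every smooth $\phi$ vanishing on $(-\infty,r]$. If $f$ is an interior point of $A_{g,r}$, differentiation in the direction $h_g$ gives $\int\phi'(f*\mathcal K)w_g^2\,d\mu=0$. Taking $\phi'>0$ on $(r,\infty)$, we conclude that
$$f*\mathcal K\le r\ \text{ on }\operatorname{supp}w_g\qquad\text{for }f\in\operatorname{int}A_{g,r}.\tag{11}$$

Mazur's theorem states that a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense $G_\delta$ set [17, Theorem 1.20]. The boundaries of the sets $A_{g,r}$ are closed and nowhere dense. By Baire's theorem, we can choose $f_0$ outside all these boundaries such that $f\mapsto\max(f*\mathcal K)$ is Gâteaux differentiable at $f_0$.

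Put $\tau(g)=\max_{y\in\Sigma}v_0(g^{-1}y)$. This is the maximum of $v_0$ on $\operatorname{supp}w_g$, and it is continuous in $g$. If $g\in\Gamma$ and $r<\tau(g)$ is rational, then (11) shows that $f_0\notin A_{g,r}$. So, for some $\phi$,
$$0\ne\int_G\phi(v_0)w_g\,d\mu=\int_r^\infty\phi'(t)\,\ell_t(w_g)\,dt.$$
Only countably many level sets of $v_0$ have positive measure. Hence there is $t$ with
$$t>r,\qquad\ell_t(w_g)\ne0,\qquad\mu\{v_0=t\}=0.\tag{12}$$

**Step 2: Approaching the maximum.** Fix $p$ with $v_0(p)=T$. For every maximum point $x$ of $v_0$, the functional $f\mapsto(f*\mathcal K)(x)$ is a subgradient of $f\mapsto\max(f*\mathcal K)$ at $f_0$. By differentiability, all these functionals coincide. Applying them to $h_g$ gives $w(gx)=w(gp)$ for all $g\in G$. Thus $\Sigma x^{-1}=\Sigma p^{-1}$, and so
$$\tau(g)=T\iff gp\in\Sigma.$$
Since $\Sigma$ is closed and not open, one of its points is a limit of points $gp\notin\Sigma$ with $g\in\Gamma$. Therefore $\tau$ takes values on $\Gamma$ that are smaller than $T$ and arbitrarily close to $T$.

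**Step 3: The space $W$.** Let $W$ consist of the continuous inputs whose feature maps vanish on $\{v_0>r\}$ for some $r<T$. Given $Z$ and $\varepsilon$ as in Definition 3.8, choose $r_0<T$ such that all $z*\mathcal K$, $z\in Z$, vanish on $\{v_0>r_0\}$. By Step 2, there are $g\in\Gamma$ and a rational $r$ with
$$(T+r_0)/2<r<\tau(g)<T.$$
Choose $t$ as in (12). Let $f=sh_g\in W$, with $|s|$ so small that $\|f\|_*\le\varepsilon$.

On $\{v_0\le r_0\}$, the feature maps of $f_0+z\pm f$ and of $f_0\pm f$ are at most $v_0+(T-v_0)/2<t$. Elsewhere they agree. Together with (8) and (12), this gives
$$\nu_{f_0+z\pm f}(t)=\nu_{f_0\pm f}(t)=\nu_{f_0}(t)\pm s\,\ell_t(w_g)+o(s).$$
A sufficiently small $s$ with the sign of $\ell_t(w_g)$ yields (9). ∎

**Remark 3.11.** Suppose $w\ge0$, and use the choices of Step 3 in the proof of Lemma 3.9. Then $s>0$, so $w_j=f_j*\mathcal K\ge0$. The feature maps of $Z_j$ vanish on $\{v_0>t_j\}$, and hence so do $w_1,\dots,w_{j-1}$. Finally, (10) and the first inequality in (8) give $\ell_{t_j}(w_j)\ge3\delta_j\ge\sum_{i>j}\|w_i\|_\infty$. This proves (7).

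#### 3.2.3 Construction for non-smooth kernels

A non-smooth kernel need not be local. We therefore use feature maps that vanish to a high but finite order at the maximum of $v_0$.

**Lemma 3.12.** *If $G$ is a Lie group and $\mathcal K$ is not almost everywhere equal to a smooth function, then there is an expressive space at some $f_0\in C(G)$.*

*Proof.* Let $\mathcal P$ be the space of real trigonometric polynomials on $G$. It is dense in $C^2(G)$, which we equip with a bi-invariant norm. We have $\mathcal P*\mathcal K\subset\mathcal P$ and $\|f*\mathcal K\|_{C^2}\le C\|f\|_{C^2}$.

**Step 1: Choice of $f_0$.** Let $S$ be the closed subgroup of right translations that fix $\mathcal K$. Equivalently, these are the right translations that fix every element of $\mathcal P*\mathcal K$. All feature maps are functions on $X=G/S$. As $\mathcal K$ is not constant, $d=\dim X\ge1$. Write $o$ for the identity coset.

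Decreasing sequences of closed subgroups of a compact Lie group stabilize. Hence there is a finite-dimensional left-invariant space $E\subset\mathcal P*\mathcal K$ such that $S$ is exactly the group of right translations fixing all its elements. An $L^2$-orthonormal basis of $E$ defines a map $\Phi\colon X\to\mathbb R^{\dim E}$. This is an orbit map of an orthogonal representation, with stabilizer $S$, so it embeds $X$ in a sphere. Choose $f_0\in\mathcal P$ with feature map
$$v_0(x)=\langle\Phi(x),\Phi(o)\rangle=T-\tfrac12|\Phi(x)-\Phi(o)|^2.$$
This function is invariant under the left action of $S$. Its only maximum is at $o$, and this maximum is nondegenerate. By the Morse lemma, there are coordinates centered at $o$ in which $v_0=T-|x|^2$ and $d\mu=J(x)\,dx$, with $J$ smooth and positive.

**Step 2: An unbounded functional.** For small $r>0$, define bounded functionals on $C^2(G)$ by
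$$A_r(f)=r^{-d}\,\ell_{T-r^2}(f*\mathcal K)=\int_{|y|<1}\big((f*\mathcal K)J\big)(ry)\,dy.$$
For $f\in\mathcal P$, the last expression is smooth at $r=0$. Its derivative of order $2k$ there is $\Lambda_k(f*\mathcal K)$, where
$$\Lambda_k(u)=c_k\,\Delta_x^k(uJ)(0),\qquad c_k=\int_{|y|<1}y_1^{2k}\,dy>0.$$
We claim that, for some $k\ge1$, the functional $f\mapsto\Lambda_k(f*\mathcal K)$ is unbounded on $(\mathcal P,\|\cdot\|_{C^2})$.

The functionals $\ell_t$, and hence the $\Lambda_k$, are $S$-invariant. Thus $(P_ku)(go)=\Lambda_k(u(g\,\cdot))$ defines an invariant differential operator on $X$. It is elliptic of order $2k$ at $o$, and therefore everywhere.

If the claim were false, translation invariance would give $\|P_k(f*\mathcal K)\|_\infty\le C_k\|f\|_{C^2}$ for all $k$ and all $f\in\mathcal P$. The elliptic estimate would then bound the Sobolev norm $\|f*\mathcal K\|_{H^{2k}}$ by a multiple of $\|f\|_{C^2}$. By density, $f*\mathcal K$ would be smooth for every $f\in C^2(G)$. For large $l$, the convolution kernel of $(1-\Delta)^{-l}$ is such an $f$. So $(1-\Delta)^{-l}\mathcal K$ would be smooth, and hence so would $\mathcal K$. This contradiction proves the claim, and we fix such a $k$.

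**Step 3: The space $W$.** Let
$$W=\{f\in\mathcal P:(f*\mathcal K)(x)=O(|x|^{4k+4})\text{ as }x\to0\}.$$
It has finite codimension in $\mathcal P$. Since $T-v_0$ is comparable to the squared distance from $o$, Taylor's theorem gives $\|f\|_*\le C\|f\|_{C^2}$ on $W$. We claim that, in the norm dual to $C^2$,
$$\limsup_{r\downarrow0}\ r^{-2k}\,\|A_r|_W\|=\infty.\tag{13}$$
Otherwise, the difference quotients
$$L_r=r^{-2k}\sum_{i=0}^{2k}(-1)^i\binom{2k}{i}A_{(i+1)r}$$
would be uniformly bounded, for small $r$, on the closure $\overline W$ in $C^2(G)$. This closure has a finite-dimensional complement contained in $\mathcal P$. For $f\in\mathcal P$ we have $L_r(f)\to\Lambda_k(f*\mathcal K)$, so the $L_r$ are also uniformly bounded on the complement. They would then be uniformly bounded on $C^2(G)$. Their limit would be bounded on $\mathcal P$, contrary to Step 2.

**Step 4: Expressiveness.** Fix $Z$ and $\varepsilon$. By (13), for arbitrarily small $r$ there is $h\in W$ with $\|h\|_{C^2}\le1$ and $A_r(h)\ge r^{2k}$. Set
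$$f=r^{2k+3}h,\qquad t=T-r^2,\qquad u=(z\pm f)*\mathcal K\quad(z\in Z).$$
For small $r$ we have $\|f\|_*\le\varepsilon$, and hence $|u|\le(T-v_0)/2$. The set $\{|v_0-t|\le|u|\}$ therefore lies in the ball $\{|x|^2\le2r^2\}$.

On this ball, $z*\mathcal K=O(r^{4k+4})$ and $u=O(r^{2k+3})$, with constants that depend on $Z$ but not on $r$. So the set lies in the shell $\big||x|^2-r^2\big|\le Cr^{2k+3}$, whose measure is $O(r^{d+2k+1})$. Now (8) gives
$$\nu_{f_0+z\pm f}(t)-\nu_{f_0}(t)=\pm r^{d+2k+3}A_r(h)+O(r^{d+4k+4}).$$
Since $r^{d+2k+3}A_r(h)\ge r^{d+4k+3}$, the inequalities (9) hold when $r$ is small enough. ∎
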